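\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bsucc}{\boldsymbol{\succ}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\best}{\operatorname{best}}

\title{Characterizing Strategy-proof, Envy-free and Boundedly Invariant
Mechanisms for House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the random assignment of objects to agents with strict preferences,
when total supply equals the number of agents. Shende and Purohit found a
family of strategy-proof and envy-free mechanisms built from pairwise
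exchanges. They asked what other such mechanisms look like, and which ones
are undominated. We answer both questions, for every market size, under one
further axiom: bounded invariance, which Random Serial Dictatorship and
Probabilistic Serial both satisfy. We do not assume anonymity, neutrality or
separability.

Our main result is an analogue of Gibbard's theorem on random voting. A
mechanism satisfies the three axioms if and only if it is the sum of equal
division, a pairwise exchange generated by a submodular function, and
separate markets that each trade just two objects. We use this to
characterize the Pareto frontier of the class and to obtain sharp limits on
its efficiency. With $m$ types of objects in equal supply, no neutral
mechanism in the class ever assigns an agent an object with probability
$5/(2m)$ or more. Under uniformly random preferences, the best expected rank
in the class is $(5/16+o(1))m$ as the numbers of agents and types grow. We
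also show that the characterization fails without bounded invariance.
\end{abstract}

\section{Introduction}

In the house allocation problem, $n$ objects must be given to $n$ agents on
the basis of their reported rankings, and no money changes hands. A designer
who may use lotteries would like the mechanism to be efficient, fair and
immune to manipulation, but cannot have all three in their strong forms
\citep{zhou,bm,nesterov}. Two of the three possible compromises are
represented by well-known mechanisms. \emph{Random Serial Dictatorship} (RSD)
is strategy-proof and ex-post efficient, but it creates envy \citep{as,bm}.
\emph{Probabilistic Serial} (PS) is envy-free and ordinally efficient, but it
can be manipulated \citep{bm}.

The third compromise keeps strategy-proofness and envy-freeness, and it is
much less well understood. \citet{sp} showed that it leaves room for more
than equal division. In their \emph{pairwise exchange mechanisms}, agents
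start from equal shares, and every two agents make a trade that depends on
their own two rankings only. They proved that the neutral and strategy-proof
mechanisms of this kind are envy-free and have a simple linear form. However,
the pairwise structure is an assumption in their analysis, imposed either
directly or through an additive separability axiom. They close with two
questions. What is the structure of strategy-proof and envy-free mechanisms
when trades may depend on more than two rankings? And what is the Pareto
frontier of these mechanisms?

We answer both questions for \emph{boundedly invariant} mechanisms. This
axiom, due to \citet{bh}, says that the assignment of an object does not
depend on how an agent orders the objects she ranks below it. It holds for
RSD, for PS, and for the linear mechanisms of \citet{sp}. As RSD and PS show,
it allows the reports of all agents to interact in complicated ways.

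\subsection{Our Contributions}

We allow $n\ge2$ agents and $m\ge3$ types of objects, with arbitrary supplies
that add up to $n$. Let $\cM$ be the class of strategy-proof, envy-free and
boundedly invariant mechanisms.

In Section~\ref{sec:char} we characterize $\cM$ (Theorem~\ref{thm:main}).
Every member is obtained from equal division by two kinds of trade. The first
is a pairwise exchange generated by a fixed submodular function. The second
is a \emph{two-object market}: agents who prefer $a$ to $b$ swap shares of
$b$ for shares of $a$ with agents who prefer $b$ to $a$, in an amount that
depends only on who is on each side. Conversely, every feasible sum of such
trades is in $\cM$. Thus the pairwise structure follows from the axioms,
except for trades that involve only two objects.

In Section~\ref{sec:eff} we characterize the mechanisms that are
Pareto-efficient within $\cM$ by two conditions on where they assign
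probability zero (Theorem~\ref{thm:frontier}). Two-object markets matter
here. For example, with four agents and four houses, give a random agent her
first choice and divide the rest equally. This mechanism is undominated among
the linear mechanisms of \citet{sp}. Yet whenever the agents split two
against two on a pair of houses, each can swap a further $1/36$ of the worse
house for the better one, and all three axioms continue to hold.

We then determine how far $\cM$ can move from equal division when supplies
are equal. The largest probability that a neutral member ever assigns is
exactly
\[
\frac1m\Big(2+\frac{\lfloor n/2\rfloor-1}{n-1}\Big)<\frac{5}{2m}
\]
(Theorem~\ref{thm:max}). The bound $5/(2m)$ holds at every profile and for
any number of copies of each object. Under uniformly random preferences, the
best expected rank in $\cM$ is $(5/16+o(1))m$ as $n,m\to\infty$
(Theorem~\ref{thm:rank}). The corresponding values are about $m/2$ for equal
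division and $3m/8$ for the best linear mechanism. With $n=m$, RSD achieves
about $\ln n$ \citep{knuth}.

In Section~\ref{sec:bi} we show that bounded invariance cannot be dropped.
For house allocation with any $n\ge3$, we construct strategy-proof and
envy-free mechanisms outside $\cM$ that trade along a cycle of agents. For
three agents, under anonymity and neutrality, this trade and its mirror image
are all that the axiom excludes. We do not obtain a general classification
without bounded invariance.

\subsection{Other Related Work}

Apart from \citet{sp}, the closest paper is \citet{be23}. They consider
profiles at which all first choices are distinct. They show that a
strategy-proof, envy-free and ex-post weakly non-wasteful mechanism cannot
guarantee everyone her first choice with probability above $2/n$ at all such
profiles, and that \emph{Random-Dictatorship-cum-Equal-Division} attains this
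guarantee when all objects are acceptable. Their bound needs neither bounded
invariance nor neutrality, but it concerns the worst such profile.
Theorem~\ref{thm:max} concerns every profile.

\citet{bh} characterize PS by ordinal efficiency, envy-freeness and bounded
invariance; see also \citet{hashimoto}. Theorem~\ref{thm:main} describes what
happens when efficiency is replaced by strategy-proofness in that list.
\citet{be25} use the same axiom to study the frontier of strategy-proof
mechanisms: no strategy-proof and boundedly invariant mechanism dominates
RSD. RSD and PS become equivalent as the number of copies of each object
grows \citep{ck}, so the axioms are approximately compatible with efficiency
in large markets. Our bounds show that the exact axioms behave differently.

The form of our characterization follows \citet{gibbard}, who proved that
strategy-proof random voting rules are mixtures of rules that depend on one
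voter and rules that choose between two alternatives. \citet{barbera}
describes the anonymous and neutral ones. These theorems do not apply here,
because an agent cares only about her own allocation. Related structures
appear in strategy-proof exchange economies \citep{bj} and in deterministic
truthful allocation between two agents \citep{abcm}. \citet{fwvp} derive
truthful and envy-free division rules from wagering mechanisms, and our
submodular pairwise exchanges can be viewed as an ordinal case of their
construction. The marginal vectors that we use go back to \citet{edmonds} and
\citet{shapley}. Our main contribution is the converse: the three axioms
allow nothing beyond these two kinds of trade.

\section{Preliminaries}

\subsection{Model and Notation}

Let $N$ be a set of $n\ge2$ agents and $O$ a set of $m\ge3$ objects. Object
$a$ has supply $ne_a>0$, where $\sum_ae_a=1$. \emph{Equal supplies} means
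that $e_a=1/m$ for all $a$, and \emph{house allocation} is the case of equal
supplies with $m=n$. A \emph{random assignment} is a nonnegative matrix
$P=[P_{i,a}]$ in which every row $P_i$ sums to $1$ and column $a$ sums to
$ne_a$. \emph{Equal division} gives every agent the vector $e$.

Agent $i$ reports a strict ranking $\succ_i$ of $O$, and all rankings are
allowed. A \emph{mechanism} $\varphi$ maps each profile
$\bsucc=(\succ_i)_{i\in N}$ to a random assignment. We write $\rank(\succ,a)$
for the position of $a$ in $\succ$, and $\best(\succ,B)$ for the most
preferred object in $B$. At a given profile, $N_{ab}=\{i:a\succ_ib\}$. A set
$S\subseteq O$ is a \emph{top set} of $\succ$ if every object in $S$ is
ranked above every object outside $S$. For $x\in\mathbb R^O$ we put
$x(S)=\sum_{a\in S}x_a$, and $\delta_a$ is the unit vector of $a$.

All set functions $w:2^O\to\mathbb R$ in this paper satisfy $w(\emptyset)=0$.
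For $a\notin U$, let $\partial_aw(U)=w(U\cup\{a\})-w(U)$. For distinct
$a,b\notin U$, let
\[
w_{ab}(U)=\partial_aw(U)-\partial_aw(U\cup\{b\}),
\]
which is symmetric in $a$ and $b$. The function $w$ is \emph{submodular} if
all $w_{ab}(U)$ are nonnegative, and \emph{additive} if they are all zero.
The \emph{marginal vector} $\nabla w(\succ)$ has coordinates
$\nabla w(\succ)_a=\partial_aw(\{b:b\succ a\})$. By telescoping,
$\nabla w(\succ)(S)=w(S)$ for every top set $S$ of $\succ$. If $w$ is
submodular, then for every $S$,
\begin{equation}\label{eq:greedy}
\nabla w(\succ)(S)\le\sum_{a\in S}\partial_aw(\{b\in S:b\succ a\})=w(S).
\end{equation}

For nonempty $B\subseteq O$, let $u_B(S)$ be $1$ if $S\cap B\neq\emptyset$
and $0$ otherwise. This function is submodular, and
$\nabla u_B(\succ)=\delta_{\best(\succ,B)}$. Every set function has a unique
expansion $w=\sum_B\lambda(B)u_B$, obtained by M\"obius inversion from
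$w(O)-w(O\setminus T)=\sum_{B\subseteq T}\lambda(B)$. If $w(S)$ depends only
on $S\cap C$, then only sets $B\subseteq C$ appear in the expansion.

\subsection{Properties of Mechanisms}

Below, $P=\varphi(\bsucc)$ and $P'=\varphi(\succ_i',\bsucc_{-i})$. Each
condition is required at all profiles, for all agents and all reports.

\paragraph{Incentives.} $\varphi$ is \emph{strategy-proof} if
$P_i(S)\ge P'_i(S)$ for every top set $S$ of $\succ_i$.

\paragraph{Fairness.} $\varphi$ is \emph{envy-free} if $P_i(S)\ge P_j(S)$ for
every top set $S$ of $\succ_i$.

\paragraph{Bounded invariance.} $\varphi$ is \emph{boundedly invariant} if
column $a$ is the same in $P$ and $P'$ whenever $\succ_i$ and $\succ_i'$
agree from the top down to and including $a$.

\paragraph{Efficiency.} A mechanism $\psi$ \emph{weakly dominates} $\varphi$
if $\psi(\bsucc)_i(S)\ge P_i(S)$ for every top set $S$ of $\succ_i$. It
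\emph{dominates} $\varphi$ if also $\psi\ne\varphi$. A member of $\cM$ is
\emph{Pareto-efficient in $\cM$} if no member of $\cM$ dominates it.

\paragraph{Symmetry.} $\varphi$ is \emph{anonymous} if renaming the agents
permutes the rows of $P$ accordingly. With equal supplies, it is
\emph{neutral} if renaming the objects permutes the columns accordingly.

\section{The Characterization}\label{sec:char}

\subsection{Pairwise Exchanges and Two-Object Markets}

An \emph{exchange} $y$ maps each profile to a real $N\times O$ matrix whose
rows and columns sum to zero. Every mechanism has the form $\varphi=e+y$,
meaning $P_i=e+y_i$, for an exchange $y$. The three axioms make sense for
exchanges, and $\varphi$ satisfies each of them if and only if $y$ does.

\begin{definition}
A \emph{system of rates} $s$ consists of real numbers $s_{ab}(K)$, for
distinct $a,b\in O$ and $\emptyset\ne K\subsetneq N$, such that
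$s_{ab}(K)=s_{ba}(N\setminus K)$. Given also a set function $w$, define
\begin{equation}\label{eq:form}
y^{w,s}_i=\sum_{j\ne i}\big[\nabla w(\succ_i)-\nabla w(\succ_j)\big]
+\sum_{(a,b):\,a\succ_ib}(n-|N_{ab}|)\,s_{ab}(N_{ab})\,(\delta_a-\delta_b),
\end{equation}
where terms with $N_{ab}=N$ are zero.
\end{definition}

The first sum is a pairwise exchange in the sense of \citet{sp}. The second
has one \emph{market} for each pair of objects. In the market for $\{a,b\}$,
every agent in $N_{ab}$ receives $s_{ab}(N_{ab})$ units of $a$ from every
agent in $N_{ba}$, and returns the same amount of $b$. Clearly $y^{w,s}$ is
an exchange, and it is linear in $(w,s)$.

\begin{theorem}\label{thm:main}
A mechanism is strategy-proof, envy-free and boundedly invariant if and only
if it equals $e+y^{w,s}$ for a submodular function $w$ and nonnegative rates
$s$.

For such $w$ and $s$, the map $e+y^{w,s}$ is a mechanism if and only if, for
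every agent $i$, object $a$ and sets $U_j\subseteq O\setminus\{a\}$
$(j\neq i)$,
\begin{equation}\label{eq:feas}
\sum_{j\ne i}\big[\partial_aw(U_j)-\partial_aw(O\setminus\{a\})\big]
+\sum_{b\ne a}(n-|K_b|)\,s_{ba}(K_b)\le e_a,
\end{equation}
where $K_b=\{i\}\cup\{j\neq i:b\in U_j\}$.
\end{theorem}

We prove the theorem in two steps. We first solve the linear equations that
the axioms imply, and then impose the inequalities.

\subsection{Solving the Linear Equations}

\begin{definition}
An exchange $y$ is \emph{regular} if it is boundedly invariant and satisfies
the following two conditions.
\begin{enumerate}
\item[(I)] $y_i(S)$ does not change when $i$ switches between two rankings
that both have $S$ as a top set.
\item[(II)] $y_i(S)=y_j(S)$ whenever $S$ is a top set of both $\succ_i$ and
$\succ_j$.
\end{enumerate}
\end{definition}

Strategy-proofness implies (I) and envy-freeness implies (II), in each case
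by using the inequality in both directions. Under (II), agents with the same
ranking have the same row. Regular exchanges form a vector space.

\begin{theorem}\label{thm:linear}
An exchange is regular if and only if it equals $y^{w,s}$ for some set
function $w$ and some system of rates $s$.
\end{theorem}

For the next four lemmas, fix a regular exchange $y$. By (I), we may define
the \emph{menu} $f_i(S)=f_i(S;\bsucc_{-i})$ of agent $i$ as the value of
$y_i(S)$ when she reports any ranking with top set $S$. Then
$f_i(\emptyset)=f_i(O)=0$ and $y_i=\nabla f_i(\succ_i)$. Expanding
$f_i=\sum_B\lambda_i(B)u_B$, we get
\begin{equation}\label{eq:lambda}
y_i=\sum_{B\ne\emptyset}\lambda_i(B)\,\delta_{\best(\succ_i,B)},
\end{equation}
where the coefficients $\lambda_i(B)$ depend only on $\bsucc_{-i}$. We will
eliminate the coefficients with $|B|\ge2$ in order of increasing size. The
first lemma uses only (I) and (II).

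\begin{lemma}\label{lem:shared}
$f_i(S)$ does not change when an agent $j\ne i$ switches between two rankings
that both have $S$ as a top set.
\end{lemma}

\begin{proof}
Let $i$ report a ranking with top set $S$. By (II), $f_i(S)=y_j(S)$ both
before and after the switch. By (I), $y_j(S)$ does not change.
\end{proof}

For each $B\subseteq O$, fix an order of $O\setminus B$. A ranking is
\emph{$B$-standard} if it lists $O\setminus B$ first, in this order, and then
$B$ in any order. When an agent $j$ switches between two given rankings, we
write $\Delta$ for the resulting change in any quantity. For $i\ne j$, the
function $\Delta f_i$ depends only on the reports of agents other than $i$
and $j$. We call the switch \emph{confined to $B$} if
$\Delta f_i(S)=\Delta f_i(S\cap B)$ for all $i\ne j$, all $S$ and all such
reports.

\begin{lemma}\label{lem:confined}
\textup{(a)} A switch between two $B$-standard rankings is confined to $B$.

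Now consider any switch of $j$ that is confined to $B$. Let $c\in B$, and let
$i,k$ be distinct agents other than $j$.

\textup{(b)} $\Delta f_i(\{c\})$ is the same for all rankings $\succ_k$ with
$\best(\succ_k,B)=c$.

\textup{(c)} If $\best(\succ_i,B)=\best(\succ_k,B)=c$, then
$\Delta f_i(\{c\})=\Delta f_k(\{c\})$.
\end{lemma}

\begin{proof}
(a) Let $x\notin B\cup S$. The number $\partial_xf_i(S)$ equals $y_{i,x}$
when $i$ ranks $S$ first and $x$ next. By bounded invariance, the switch does
not change it. So adding or removing objects outside $B$ does not affect
$\Delta f_i$.

(b) Let $S$ consist of $c$ and all objects that $k$ ranks above $c$. Then
$S\cap B=\{c\}$, so $\Delta f_i(S)=\Delta f_i(\{c\})$ identically. Moving $c$
to the top of $\succ_k$ keeps $S$ a top set. By Lemma~\ref{lem:shared},
applied at both reports of $j$, this does not change $\Delta f_i(S)$. Any two
rankings with $c$ on top share the top set $\{c\}$, and
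Lemma~\ref{lem:shared} applies again.

(c) By (b), and since a menu does not depend on its owner's report, we may
assume that both $i$ and $k$ rank $c$ first. The two quantities are then
$\Delta y_{i,c}$ and $\Delta y_{k,c}$, which are equal by (II).
\end{proof}

The next lemma shows that the trade in a pair of objects is determined at
profiles where everyone ranks that pair last.

\begin{lemma}\label{lem:pairs}
Let $B=\{a,b\}$, and suppose that $y=0$ whenever all rankings are
$B$-standard. Then $\lambda_j(B)=0$ for all $j$ and all $\bsucc_{-j}$.
\end{lemma}

\begin{proof}
Call an agent standard if her ranking is $B$-standard. We claim that, at
every profile, $y$ does not change when a standard agent $j$ swaps $a$ and
$b$. This proves the lemma, because by \eqref{eq:lambda} such a swap changes
$y_j$ by $\pm\lambda_j(B)(\delta_a-\delta_b)$.

We use induction on the number of non-standard agents. If there are none, the
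claim follows from the hypothesis. Otherwise, fix the rankings of the
non-standard agents, and let $J\neq\emptyset$ be the set of standard agents.
Consider a swap by $j\in J$, with any standard reports for the rest of $J$.
By Lemma~\ref{lem:confined}(a), it is confined to $B$.

First let $k\notin J$. The number $\Delta f_k(\{a\})$ is the change in
$y_{k,a}$ that would occur if $k$ were standard with $a$ above $b$. It is
zero by induction, and likewise $\Delta f_k(\{b\})=0$. Also
$\Delta f_k(B)=\Delta f_k(O)=0$. So $\Delta f_k=0$, and the row of $k$ does
not change. Hence $\sum_{i\in J}y_{i,a}$ is the same for all standard reports
of $J$. Write this sum as $|J|\,p$.

Next, choose one agent $k\notin J$, and name the two objects so that
$a\succ_kb$. Let $i\in J\setminus\{j\}$ rank $a$ above $b$, so that
$\Delta y_{i,a}=\Delta f_i(\{a\})$. By Lemma~\ref{lem:confined}(b), this
number stays the same if $k$ becomes standard with $a$ above $b$. It is
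therefore zero by induction.

When all of $J$ rank $a$ above $b$, they have equal rows, so each has
$y_{i,a}=p$. Now let any subset of $J$ swap, one agent at a time. By the
previous paragraph, the agents who do not swap keep $y_{i,a}=p$. The agents
who swap end with equal rows, and the total is still $|J|\,p$, so they too
have $y_{i,a}=p$. Thus column $a$ is the same for all standard reports of
$J$. Columns outside $B$ do not change, by bounded invariance. Since rows sum
to zero, column $b$ does not change either.
\end{proof}

For larger sets, the presence of a third object removes all dependence on the
profile.

\begin{lemma}\label{lem:large}
Let $|B|\ge3$. Suppose that $\lambda_i(C)$ is identically zero for all $i$
and all $C\subsetneq B$ with $|C|\ge2$. Then $\lambda_j(B)$ is a constant
that depends neither on $j$ nor on the profile.
\end{lemma}

\begin{proof}
Fix $j$ and distinct $a,b\in B$. Let $\succ$ be a $B$-standard ranking whose
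order on $B$ begins with $b,a$, and let $\succ'$ be obtained by swapping
these two objects. Let $j$ switch from $\succ$ to $\succ'$. Her best object
in a set $C$ changes only if $\{a,b\}\subseteq C\subseteq B$. By
\eqref{eq:lambda} and the hypothesis,
\begin{equation}\label{eq:own}
\Delta y_j=\lambda_j(B)(\delta_a-\delta_b).
\end{equation}
For $i\ne j$, Lemma~\ref{lem:confined}(a) and the hypothesis give
\[
\Delta f_i=\alpha_iu_B+\sum_{x\in B}\beta_{i,x}u_{\{x\}},
\]
with coefficients that do not depend on $\succ_i$. By Lemma~\ref{lem:shared},
$\Delta f_i$ vanishes on all common top sets of $\succ$ and $\succ'$. These
include $(O\setminus B)\cup\{a,b\}$ and the sets obtained from it by adding
the remaining objects in order. Therefore
\[
\alpha_i+\beta_{i,a}+\beta_{i,b}=0,\qquad
\beta_{i,c}=0\quad\text{for all }c\in B\setminus\{a,b\}.
\]

Choose $c\in B\setminus\{a,b\}$. Then $\Delta f_i(\{c\})=\alpha_i$. Moreover,
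$\Delta y_{i,c}$ equals $\alpha_i$ if $\best(\succ_i,B)=c$, and zero
otherwise. Since $\Delta y_{j,c}=0$ and column $c$ sums to zero, the numbers
$\alpha_i$ of the agents $i\ne j$ with $\best(\succ_i,B)=c$ sum to zero. They
are all equal by Lemma~\ref{lem:confined}(c), so they are all zero. As
$\alpha_i$ does not depend on $\succ_i$, it is zero at every profile.

It follows that $\Delta f_i=\beta_{i,a}(u_{\{a\}}-u_{\{b\}})$, so the switch
is confined to $\{a,b\}$. Apply Lemma~\ref{lem:confined}(b) to this smaller
set, once with the object $a$ and once with the object $b$. It shows that
$\beta_{i,a}$ depends only on how the agents order $a$ and $b$. By
\eqref{eq:own} and the sum of column $a$, the same holds for
\[
\lambda_j(B)=-\sum_{i\ne j}\beta_{i,a}.
\]
But $\{a,b\}$ was an arbitrary pair in $B$. When an agent swaps two adjacent
objects in her ranking, her order of some pair in $B$ is unchanged, and so
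$\lambda_j(B)$ is unchanged. Such swaps connect all rankings. Hence
$\lambda_j(B)$ is a constant $\Lambda_j$.

Finally, start from the profile at which everyone reports $\succ$, where
$y=0$. After $j$ switches to $\succ'$, every other agent $i$ has
$y_{i,a}=-\Lambda_j/(n-1)$. After $i$ switches too,
$y_{i,a}=\Lambda_i-\Lambda_j/(n-1)$. Making the two switches in the opposite
order shows that $y_{j,a}=\Lambda_j-\Lambda_i/(n-1)$ at the same profile.
There $i$ and $j$ have the same ranking, so $\Lambda_i=\Lambda_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We first check that $y^{w,s}$ is regular. Its column $a$ depends only on the
sets of objects that the agents rank above $a$, so it is boundedly invariant.
The pairwise part of row $i$ is
\begin{equation}\label{eq:pairwise}
(n-1)\nabla w(\succ_i)-\sum_{j\ne i}\nabla w(\succ_j)
=n\nabla w(\succ_i)-\sum_{j\in N}\nabla w(\succ_j).
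\end{equation}
Since $\nabla w(\succ)(S)=w(S)$ on top sets, the left side gives (I) and the
right side gives (II). The market for $\{a,b\}$ contributes to $y_i(S)$ only
if $S$ contains exactly one of $a$ and $b$. In that case all rankings with
top set $S$ order $a$ and $b$ alike, which gives (I) and (II).

Conversely, let $y$ be regular. Consider the profile at which all rankings
are $\{a,b\}$-standard and $N_{ab}=K$. By (II), each column outside $\{a,b\}$
has equal entries, so it is zero. If $K=\emptyset$ or $K=N$, the whole matrix
is zero. Otherwise, the agents in $K$ have a common row, which we write as
$(n-|K|)s_{ab}(K)(\delta_a-\delta_b)$. The other agents then have the row
$|K|s_{ab}(K)(\delta_b-\delta_a)$. This defines a system of rates $s$. At
these profiles all other markets are inactive, because the agents agree on
every other pair. So $y-y^{0,s}$ satisfies the hypothesis of
Lemma~\ref{lem:pairs} for every pair, and all its coefficients with $|B|=2$
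vanish.

Now take the sets $B$ with $|B|\ge3$ in order of increasing size. By
Lemma~\ref{lem:large}, the coefficient $\lambda_i(B)$ of the current exchange
is a constant $\Lambda$. By \eqref{eq:pairwise}, the menus of $y^{w,0}$ equal
$(n-1)w$ minus an additive function. Subtracting $y^{w,0}$ with
$w=\Lambda u_B/(n-1)$ therefore makes $\lambda_i(B)$ zero, and changes no
other coefficient $\lambda_i(C)$ with $|C|\ge2$.

We are left with a regular exchange $z$ in which only singletons appear in
\eqref{eq:lambda}. In $z$, no agent's row depends on her own report. Fix a
ranking $\succ^*$. We show that $z=0$ by induction on the number of agents
who do not report $\succ^*$. Each such agent has the row she would have on
reporting $\succ^*$, which is zero by induction. The agents who report
$\succ^*$ then have equal rows that sum to zero. So $z=0$, and $y$ is the sum
of the exchanges that we subtracted.
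\end{proof}

\subsection{Fairness and Incentives}

The two kinds of trade overlap: the pairwise exchange with $w=c\,u_{\{a,b\}}$
is the market for $\{a,b\}$ with the constant rate $c$. We may therefore move
a constant from the rates of each market into $w$, and arrange that
\[
\min_{\emptyset\ne K\subsetneq N}s_{ab}(K)=0\qquad\text{for all }a\ne b.
\]
We call such a pair $(w,s)$ \emph{normalized}. Its rates are nonnegative.

Let $U\subseteq O\setminus\{a,b\}$ and $\emptyset\ne K\subsetneq N$. Suppose
that the agents in $K$ report a common ranking that begins with $U,a,b$, and
that the others report the same ranking with $a$ and $b$ swapped. For
$i\in K$, equation \eqref{eq:form} gives
\begin{equation}\label{eq:identify}
y^{w,s}_i(U\cup\{a\})=(n-|K|)\big[w_{ab}(U)+s_{ab}(K)\big].
\end{equation}
For a normalized pair, the minimum of the bracket over $K$ is $w_{ab}(U)$. So
the normalized rates of a regular exchange are unique, and $w$ is unique up
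to an additive function, which does not affect $y^{w,s}$. In particular, a
regular exchange is determined by its values at profiles with two distinct
rankings.

\begin{lemma}\label{lem:cone}
If $w$ is submodular and $s\ge0$, then $y^{w,s}$ is strategy-proof and
envy-free. Moreover, the following are equivalent for a regular exchange $y$.
\begin{enumerate}
\item[\textup{(a)}] $y=y^{w,s}$ for some submodular $w$ and some $s\ge0$.
\item[\textup{(b)}] $y$ is envy-free.
\item[\textup{(c)}] $y_i(S)\ge0$ at every profile, for every $i$ and every
top set $S$ of $\succ_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be a top set of $\succ_i$. By \eqref{eq:greedy}, $\succ_i$ maximizes
$\nabla w(\succ)(S)$ over all rankings. The two sides of \eqref{eq:pairwise}
then show that the pairwise part is strategy-proof and envy-free. For the
market for $\{a,b\}$, it suffices to consider $a\in S$ and $b\notin S$. Agent
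$i$ receives a nonnegative amount of $S$ in this market. Any report of $i$,
and any other agent, with $a$ above $b$ obtains the same amount. Any report
or agent with $b$ above $a$ obtains a nonpositive amount. This proves the
first statement, and hence that (a) implies (b).

If (b) holds, then $ny_i(S)\ge\sum_jy_j(S)=0$, which is (c). If (c) holds,
write $y=y^{w,s}$ with $(w,s)$ normalized, using Theorem~\ref{thm:linear}.
Choosing $K$ with $s_{ab}(K)=0$ in \eqref{eq:identify} gives
$w_{ab}(U)\ge0$. So (a) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first statement follows from Theorem~\ref{thm:linear} and
Lemma~\ref{lem:cone}. For the second, we must determine when all entries of
$e+y^{w,s}$ are nonnegative. Strategy-proofness, applied to the top set
$O\setminus\{a\}$, shows that $y^{w,s}_{i,a}$ is smallest when $i$ ranks $a$
last. In that case, let $U_j$ be the set of objects that $j$ ranks above $a$.
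Then $N_{ba}=K_b$, and $-y^{w,s}_{i,a}$ is the left side of \eqref{eq:feas}.
\end{proof}

Under neutrality, the submodular function reduces to a vector of scores.

\begin{corollary}\label{cor:neutral}
With equal supplies, a mechanism is a neutral member of $\cM$ if and only if
there are numbers $v[1]\ge\dots\ge v[m]=0$ and $s(K)=s(N\setminus K)\ge0$,
with $s(\emptyset)=0$, such that
\begin{align*}
P_{i,a}=\frac1m&+\sum_{j\ne i}\big(v[\rank(\succ_i,a)]-v[\rank(\succ_j,a)]\big)\\
&+\sum_{b:\,a\succ_ib}|N_{ba}|\,s(N_{ab})-\sum_{b:\,b\succ_ia}|N_{ab}|\,s(N_{ab}).
\end{align*}
\end{corollary}

\begin{proof}
The formula is neutral. It equals $e+y^{w,s}$ for the submodular function
$w(S)=\sum_{r\le|S|}v[r]$ and the rates $s_{ab}=s$. Conversely, a neutral
mechanism equals its average over all renamings of the objects. Averaging
$(w,s)$ in Theorem~\ref{thm:main} makes $w(S)$ a concave function of $|S|$,
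and makes $s_{ab}$ independent of $(a,b)$. Subtracting a multiple of $|S|$
from $w$ gives $v[m]=0$.
\end{proof}

We write $\varphi^v$ for the \emph{linear} mechanism obtained when $s=0$. By
\eqref{eq:feas}, it is feasible if and only if $v[1]\le\frac1{m(n-1)}$. For
house allocation, these are exactly the mechanisms characterized by
\citet{sp}.

\section{Efficiency}\label{sec:eff}

\subsection{The Pareto Frontier}

The difference of two members of $\cM$ is regular. By Lemma~\ref{lem:cone},
$\psi\in\cM$ weakly dominates $\varphi\in\cM$ if and only if
$\psi-\varphi=y^{w,s}$ with $w$ submodular and $s\ge0$. In other words, the
only way to improve a mechanism within $\cM$ is to add more trades of the
same two kinds. The frontier is reached when every such trade would take an
object from someone who has none of it.

\begin{theorem}\label{thm:frontier}
A mechanism $\varphi\in\cM$ is Pareto-efficient in $\cM$ if and only if both
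of the following hold.
\begin{enumerate}
\item[\textup{(1)}] For every $B\subseteq O$ with $|B|\ge2$, there is a
profile at which some agent has probability zero of another agent's best
object in $B$.
\item[\textup{(2)}] For all distinct $a,b$ and all
$\emptyset\ne K\subsetneq N$, there is a profile with $N_{ab}=K$ at which
some agent has probability zero of whichever of $a$ and $b$ she ranks lower.
\end{enumerate}
\end{theorem}

\begin{proof}
If (1) fails for $B$, let $z=y^{u_B,0}$. If (2) fails for $a,b,K$, let $z$ be
the market with $s_{ab}(K)=s_{ba}(N\setminus K)=1$ and all other rates zero.
In both cases $z\ne0$, and $z$ has negative entries only where $\varphi$ has
positive entries. There are finitely many profiles, so
$\varphi+\varepsilon z$ is a mechanism for small $\varepsilon>0$. It lies in
$\cM$ and dominates $\varphi$.

Conversely, assume (1) and (2), and let $\psi\in\cM$ weakly dominate
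$\varphi$. Write $\psi-\varphi=y^{w,s}$ with $w$ submodular and $s\ge0$.
Suppose that $\varphi$ gives agent $i$ probability zero of $a$ at some
profile, and define $U_j$ and $K_b$ as in the proof of
Theorem~\ref{thm:main}. Move $a$ to the bottom of $\succ_i$. By
strategy-proofness the probability remains zero, so $y^{w,s}_{i,a}\ge0$ at
the new profile. But $-y^{w,s}_{i,a}$ is the left side of \eqref{eq:feas},
which is a sum of nonnegative terms. All these terms must vanish:
\begin{equation}\label{eq:blocked}
\partial_aw(U_j)=\partial_aw(O\setminus\{a\})\ \text{ for all }j\ne i,
\qquad s_{ba}(K_b)=0\ \text{ whenever }K_b\ne N.
\end{equation}
If $b\succ_ia$ at the original profile, then $K_b$ is the original set
$N_{ba}$. Hence (2) implies $s=0$.

Let $B$ be the set of objects $a$ for which $\partial_aw$ is not constant. If
$w$ is not additive, then some $w_{ab}(U)$ is nonzero, so $|B|\ge2$. For
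$x\notin B$, all numbers $w_{ax}(U)$ vanish, and so
$\partial_aw(U)=\partial_aw(U\cap B)$. By (1), there is an instance of
\eqref{eq:blocked} with $a\in B$ and $U_j\cap B=\emptyset$ for some $j$. It
gives $\partial_aw(\emptyset)=\partial_aw(O\setminus\{a\})$. By
submodularity, $\partial_aw$ is then constant, which contradicts $a\in B$. So
$w$ is additive, and $\psi=\varphi$.
\end{proof}

For house allocation, \citet{sp} show that $\varphi^v$ is undominated among
linear mechanisms if and only if $v[1]$ is as large as possible. Within
$\cM$, more is needed.

\begin{corollary}\label{cor:linear}
Let supplies be equal and $n\ge4$. A linear mechanism $\varphi^v$ is
Pareto-efficient in $\cM$ if and only if $v[1]=v[2]=\frac1{m(n-1)}$.
\end{corollary}

\begin{proof}
We have $P_{i,a}=0$ if and only if $v[\rank(\succ_i,a)]=0$ and
$v[\rank(\succ_j,a)]=\frac1{m(n-1)}$ for all $j\ne i$. If
$v[2]<\frac1{m(n-1)}$, this requires every $j\ne i$ to rank $a$ first. Then
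$N_{ba}=\{i\}$ for all $b\succ_ia$, so (2) fails when $|K|=2$.

Suppose instead that $v[2]=\frac1{m(n-1)}$. Given $a,b,K$, let one agent
$i\notin K$ rank $a$ last. Let the agents in $K$ rank $a$ first, and let the
remaining agents rank $b$ first and $a$ second. Then $N_{ab}=K$ and
$P_{i,a}=0$. This gives (2), and it gives (1) for every $B$ that contains
$a$.
\end{proof}

In house allocation, Random-Dictatorship-cum-Equal-Division \citep{be23} is
$\varphi^v$ with $v=(\frac1{n(n-1)},0,\dots,0)$. It is therefore dominated
within $\cM$ for every $n\ge4$.

\subsection{Sharp Limits on Efficiency}

In this subsection supplies are equal. For a neutral member of $\cM$, rescale
the parameters of Corollary~\ref{cor:neutral} as
\[
V[r]=m(n-1)\,v[r],\qquad \gamma(K)=m(m-1)(n-|K|)\,s(K).
\]
The allocation becomes
\begin{equation}\label{eq:scaled}
\begin{split}
mP_{i,a}=1&+V[\rank(\succ_i,a)]-\frac1{n-1}\sum_{j\ne i}V[\rank(\succ_j,a)]\\
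&+\frac1{m-1}\Big(\sum_{b:\,a\succ_ib}\gamma(N_{ab})
-\sum_{b:\,b\succ_ia}\gamma(N_{ba})\Big),
\end{split}
\end{equation}
and the feasibility condition \eqref{eq:feas} becomes
\begin{equation}\label{eq:budget}
\frac1{n-1}\sum_{j\ne i}V[|U_j|+1]+\frac1{m-1}\sum_{b\ne a}\gamma(K_b)\le1.
\end{equation}

\begin{theorem}\label{thm:max}
With equal supplies, every neutral mechanism in $\cM$ satisfies
\[
P_{i,a}\le\frac1m\Big(2+\frac{\lfloor n/2\rfloor-1}{n-1}\Big)<\frac5{2m}
\]
for all profiles, agents and objects. Some anonymous and neutral mechanism in
$\cM$ attains the first bound.
\end{theorem}

\begin{proof}
Let $h=\lfloor n/2\rfloor$. Given $i\in K$, apply \eqref{eq:budget} with
$U_j=O\setminus\{a\}$ for $j\in K\setminus\{i\}$ and $U_j=\emptyset$ for
$j\notin K$. This gives
\[
\frac{n-|K|}{n-1}V[1]+\gamma(K)\le1.
\]
Taking $|K|=1$ shows that $V[1]\le1$. We also get
$\gamma(K)\le1-\frac{n-h}{n-1}V[1]$ for $|K|\le h$. The same bound holds for
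$|K|>h$, because then $|N\setminus K|\le h$ and
$\gamma(K)\le\gamma(N\setminus K)$. By \eqref{eq:scaled},
\[
mP_{i,a}\le1+V[1]+1-\frac{n-h}{n-1}V[1]\le2+\frac{h-1}{n-1}.
\]

To attain the bound, take $V=(1,0,\dots,0)$. Let $s(K)$ be zero unless
$|K|\in\{h,n-h\}$, and choose its common value on these sets so that
$\gamma(K)=\frac{h-1}{n-1}$ when $|K|=h$. No value of $\gamma$ is larger. If
all $\gamma(K_b)$ are zero, then \eqref{eq:budget} clearly holds. Otherwise,
at least $h-1$ of the sets $U_j$ are nonempty, and its left side is at most
$\frac{n-h}{n-1}+\frac{h-1}{n-1}=1$. So this is a mechanism.

Let $i$ rank $a$ first, and fix $b\ne a$. Let $h-1$ other agents rank exactly
$b$ below $a$, and let another $h-1$ agents rank exactly $b$ above $a$. Let
the remaining agents rank $a$ last. Since $m\ge3$, only $i$ ranks $a$ first.
Also $|N_{ac}|=h$ for every $c\ne a$. By \eqref{eq:scaled},
$mP_{i,a}=2+\frac{h-1}{n-1}$.
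\end{proof}

The next result does not assume neutrality. Its proof is in
Appendix~\ref{app:rank}.

\begin{theorem}\label{thm:rank}
Let supplies be equal, and let the rankings be independent and uniformly
random. Under every mechanism in $\cM$, the expected rank of each agent's
object is at least $5m/16-O(1)$, where the implied constant is absolute.
There are anonymous and neutral mechanisms in $\cM$ with expected rank
$(5/16+o(1))m$ as $n,m\to\infty$. The least expected rank of a linear
mechanism is $3m/8+O(1)$.
\end{theorem}

\section{The Role of Bounded Invariance}\label{sec:bi}

We now restrict attention to house allocation, so $n=m\ge3$. Define the
\emph{cycle exchange} $X$ as follows. If two agents have the same first
choice, then $X=0$. Otherwise the profile is contention-free in the sense of
\citet{sp}, and each agent points to the agent whose first choice is her
second choice. If the resulting graph has more than one cycle, then $X=0$. If
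it has exactly one, every agent on that cycle gains one unit of her first
choice and loses one unit of her second choice, and the other rows are zero.
Rows and columns sum to zero, so $X$ is an exchange.

\begin{proposition}\label{prop:cycle}
The exchange $X$ satisfies \textup{(I)} and \textup{(II)}. Suppose that
$\varphi\in\cM$ weakly dominates a linear mechanism $\varphi^v$ with $v$
strictly decreasing. Then for all small $\varepsilon>0$,
$\varphi+\varepsilon X$ is a strategy-proof and envy-free mechanism that
dominates $\varphi$ and is not boundedly invariant.
\end{proposition}

\begin{proof}
On a top set $S$ of $\succ_i$, the value $X_i(S)$ is zero unless $|S|=1$. If
$|S|=1$, it equals $1$ when first choices are distinct and the pointers lead
from every other agent to $i$, and it equals zero otherwise. This event does
not depend on how $i$ ranks the objects below her first choice, which gives
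(I). If two agents share a top set of size one, then $X=0$, which gives (II).

Since $v$ is strictly decreasing,
$\sum_{a\in S}v[\rank(\succ,a)]<\sum_{r\le|S|}v[r]$ whenever $S$ is not a top
set of $\succ$. By \eqref{eq:pairwise}, every inequality required by
strategy-proofness or envy-freeness is therefore strict for $\varphi^v$,
except for those that are instances of (I) or (II). The same holds for
$\varphi$, because $\varphi-\varphi^v$ is strategy-proof and envy-free by
Lemma~\ref{lem:cone}. Adding $\varepsilon X$ preserves (I) and (II). For
small $\varepsilon$, it also preserves the finitely many strict inequalities.

Let $b$ be the second choice of $i$. As $m\ge3$, the set $O\setminus\{b\}$ is
not a top set of $\succ_i$. By the same strictness, $\varphi$ gives her
strictly more of $b$ than it would if she ranked $b$ last. So $P_{i,b}>0$,
and $\varphi+\varepsilon X$ is nonnegative for small $\varepsilon$. It
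dominates $\varphi$, since $X\ne0$ and $X_i(S)\ge0$ on top sets.

Finally, $X$ vanishes at all profiles with two distinct rankings, because
$n\ge3$. If $X$ were boundedly invariant it would be regular, and
\eqref{eq:identify} would force $X=0$.
\end{proof}

The class $\cM$ is compact, so every $\varphi^v$ is weakly dominated by a
mechanism that is Pareto-efficient in $\cM$. Hence some mechanisms on the
frontier of $\cM$ can be improved by giving up bounded invariance.

The cycle exchange has a mirror image $Y$, whose value at a profile is the
value of $-X$ at the profile with all rankings reversed. Reversal replaces
top sets by their complements, so $Y$ also satisfies (I) and (II). The next
proposition is proved in Appendix~\ref{app:three}.

\begin{proposition}\label{prop:three}
In house allocation with $n=3$, every anonymous, neutral, strategy-proof and
envy-free mechanism equals $\varphi^v+\alpha X+\beta Y$ for some linear
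mechanism $\varphi^v$ and some $\alpha,\beta\in\mathbb R$.
\end{proposition}

\section{Conclusion}

Under bounded invariance, strategy-proofness and envy-freeness permit exactly
two departures from equal division: submodular pairwise exchanges and
two-object markets. This description yields the Pareto frontier of the class
and sharp limits on its efficiency. With equal supplies, two-object markets
improve the best expected rank from about $3m/8$ to about $5m/16$, but it
remains linear in the number of objects.

Two questions remain open. The first is to classify strategy-proof and
envy-free mechanisms without bounded invariance.
Proposition~\ref{prop:cycle} shows that new trades appear, and
Proposition~\ref{prop:three} identifies them only in the smallest symmetric
case. The second is to allow outside options or excess supply. Our proofs use
the fact that every object is assigned in full, and we make no claim about
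those settings.

\appendix

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Averaging a mechanism over all renamings of the objects preserves membership
in $\cM$ and each agent's expected rank. So we may assume neutrality and use
\eqref{eq:scaled} and \eqref{eq:budget}.

Fix an agent $i$, and let $x_r=\frac{r-1}{m-1}$. Let $g$ be the expectation
of $\gamma(K)$, where $K$ contains $i$ and contains each other agent
independently with probability $1/2$. Let $\bar V$ be the average of
$V[1],\dots,V[m]$. By \eqref{eq:scaled}, agent $i$ receives her $r$th choice
with expected probability
\[
\frac1m\big(1+V[r]-\bar V+g(1-2x_r)\big).
\]
We have $r=\frac{m+1}2-(m-1)(\frac12-x_r)$ and $\sum_r(\frac12-x_r)=0$. Her
expected rank is therefore $\frac{m+1}2-(m-1)G$, where
\[
G=\frac1m\sum_{r=1}^m\Big(\frac12-x_r\Big)\big(V[r]+g(1-2x_r)\big).
\]

\paragraph{The lower bound.} We claim that whenever $x_r\le1/2$,
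\begin{equation}\label{eq:two}
V[r]\le1-2gx_r\qquad\text{and}\qquad V[r]\le2(1-g)(1-x_r).
\end{equation}
Both follow by averaging \eqref{eq:budget} over independent random sets
$U_j$. If $\Pr[b\in U_j]=1/2$ for all $j$, then $\gamma(K_b)$ has expectation
$g$.

For the first inequality, fix $B\subseteq O\setminus\{a\}$ of size $2(r-1)$,
and let $U_j$ be a uniformly random subset of $B$ of size $r-1$. Dropping the
nonnegative terms with $b\notin B$ gives $V[r]+2gx_r\le1$.

For the second, let $p=\frac1{2(1-x_r)}\le1$. With probability $p$, let $U_j$
be a uniformly random subset of $O\setminus\{a\}$ of size $r-1$. Otherwise
let $U_j=O\setminus\{a\}$. Then $\Pr[b\notin U_j]=p(1-x_r)=1/2$ for every
$b\neq a$. Since $V[m]=0$, we get $pV[r]+g\le1$. This proves \eqref{eq:two},
and also shows that $g\le1$.

The values $V[r]$ with $x_r>1/2$ make a nonpositive contribution to $G$, so
we may drop them. We bound the other values by \eqref{eq:two} and replace the
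resulting sums by integrals, with an error $O(1/m)$ that is uniform in
$g\in[0,1]$. Note that $\int_0^1(\frac12-x)(1-2x)\,dx=\frac16$. If $g\le1/2$,
the first inequality bounds $G$, up to this error, by
\[
\int_0^{1/2}\Big(\frac12-x\Big)(1-2gx)\,dx+\frac g6=\frac{1+g}8\le\frac3{16}.
\]
If $g\ge1/2$, the second bounds it by
\[
2(1-g)\int_0^{1/2}\Big(\frac12-x\Big)(1-x)\,dx+\frac g6=\frac{5-g}{24}
\le\frac3{16}.
\]
Hence the expected rank is at least $5m/16-O(1)$.

\paragraph{A matching mechanism.} Let $V[r]=1-x_r$ if $x_r\le1/2$, and
$V[r]=0$ otherwise. For nonempty $K$, let $\kappa=\min\{|K|,n-|K|\}$ and
\[
\gamma(K)=\frac{\kappa(\kappa-1)}{|K|(n-1)}.
\]
The corresponding rates are nonnegative, depend only on $|K|$, and satisfy
$s(K)=s(N\setminus K)$. We have $V[|U_j|+1]\le1-\frac{|U_j|}{m-1}$ and
$\gamma(K_b)\le\frac{|K_b|-1}{n-1}$. Since $\sum_j|U_j|=\sum_b(|K_b|-1)$,
condition \eqref{eq:budget} holds. So these parameters define an anonymous
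and neutral member of $\cM$. By the law of large numbers, $g\to1/2$ as
$n\to\infty$. As $n,m\to\infty$,
\[
G\to\int_0^{1/2}\Big(\frac12-x\Big)(1-x)\,dx+\frac1{12}=\frac3{16}.
\]

\paragraph{Linear mechanisms.} Here $g=0$, and feasibility says only that
$V[1]\le1$. So $G$ is maximized by $V[r]=1$ for $x_r\le1/2$ and $V[r]=0$
otherwise. This gives $G=1/8+O(1/m)$ and expected rank $3m/8+O(1)$. \qed

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

Label the rankings $abc,acb,cab,cba,bca,bac$ by $0,\dots,5$, and view them as
the vertices of a hexagon. Neighbors share one nontrivial top set:
\[
S_{01}=\{a\},\ S_{12}=\{a,c\},\ S_{23}=\{c\},\
S_{34}=\{b,c\},\ S_{45}=\{b\},\ S_{50}=\{a,b\}.
\]
A vector with sum zero that vanishes on two of these sets is zero, unless the
two sets are complements. Complementary sets correspond to opposite edges.

Call a profile \emph{adjacent} if it consists of two neighboring rankings,
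and \emph{cyclic} if it consists of $0,2,4$ or of $1,3,5$. At an adjacent
profile, (II) allows trade only in the two swapped objects. By anonymity and
neutrality, the mechanism is described on these profiles by two numbers, one
for a swap of the top two objects and one for a swap of the bottom two.
Choose $v[1]-v[2]$ and $v[2]$ so that the formula for $\varphi^v$ matches
them. Both $X$ and $Y$ vanish at adjacent profiles.

At cyclic profiles, symmetry gives all agents the same probabilities of their
first, second and third choices. In these coordinates $X=(1,-1,0)$ and
$Y=(0,1,-1)$. We can therefore choose $\alpha$ and $\beta$ so that
$z=\varphi-\varphi^v-\alpha X-\beta Y$ vanishes at all adjacent and all
cyclic profiles. The exchange $z$ satisfies (I) and (II), so it also vanishes
when all rankings coincide. Up to reordering the agents and symmetries of the
hexagon, four profiles remain.

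\begin{description}
\item[$(0,0,2)$.] The common row of the first two agents vanishes on
$S_{01}$, by (I), Lemma~\ref{lem:shared} and the profile $(1,1,2)$. The third
row vanishes on $S_{12}$, by (I) and $(0,0,1)$. The third row is $-2$ times
the first, so all rows are zero.

\item[$(0,0,3)$.] The third row vanishes on $S_{23}$ and $S_{34}$, by
$(0,0,2)$ and $(0,0,4)$. So it is zero, and the two equal rows are zero too.

\item[$(0,1,2)$.] The second row is zero, by $(0,0,2)$ and $(0,2,2)$. The
other two rows are then opposite. The first vanishes on $S_{01}$, by
$(1,1,2)$, and the third vanishes on $S_{12}$, by $(0,1,1)$. So both are
zero.

\item[$(0,1,3)$.] The first row is zero, by $(1,1,3)$ and the cyclic profile
$(5,1,3)$. The other two rows are then opposite. The second vanishes on
$S_{01}$, by $(0,0,3)$, and the third vanishes on $S_{23}$, by $(0,1,2)$. So
both are zero.
\end{description}

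Thus $z=0$. In particular, $\varphi=\varphi^v$ at all profiles with two
distinct rankings. Envy-freeness at adjacent profiles gives
$v[1]\ge v[2]\ge0$, and nonnegativity at $(0,0,3)$ gives $v[1]\le1/6$. So
$\varphi^v$ is a linear mechanism. \qed

\end{document}
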